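# Sharp Convergence Rates and Tapia Indicators for Multiplicative Methods on Monotone Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how strict complementarity governs the last iterate of three multiplicative interior methods: the entropic proximal point method, entropic mirror-prox, and optimistic multiplicative weights. The problem is any solvable monotone linear complementarity problem, possibly with simplex constraints. The steplength is constant, and is sufficiently small in the last two methods. If a strictly complementary solution exists, the iterates converge R-linearly to one, whether or not the solution is unique. Otherwise their Kullback–Leibler distance to the limit is $O(\log k/k)$ and is never $o(1/k)$. The constants depend on the problem, the steplength and the starting point. A problem in three variables shows that the logarithm cannot be removed. When $a^TMa=0$ implies $Ma=0$, as for a symmetric matrix, every component has an expansion in iterated logarithms. The Tapia indicators $x_i^{2k}/x_i^k$ then converge and identify the optimal partition.

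**Keywords:** Multiplicative methods, Tapia indicators, strict complementarity, last-iterate convergence.

**Abbreviated Title:** Multiplicative Methods for Degenerate Complementarity Problems.

**AMS subject classifications:** 90C33, 65K15, 91A26

## 1 Introduction

Let $F(x)=Mx+q$, where $M\in\mathbf R^{n\times n}$ and $a^TMa\ge0$ for all $a$. We study the problem

$$\text{find }(x,y)\in\mathcal A\ \text{ such that }\ (x,y)\ge0,\quad x^Ty=0.\tag{1.1}$$

For the standard monotone linear complementarity problem, $\mathcal A$ is the graph of $F$. To include games, we allow $m\ge0$ disjoint nonempty blocks of indices, with indicator vectors $e_1,\dots,e_m$, and set

$$\mathcal A=\{(x,y):\ e_l^Tx=1\text{ for all }l,\quad y-F(x)\in\operatorname{span}(e_1,\dots,e_m)\}.$$

Matrix games correspond to $m=2$ and a skew-symmetric $M$. When (1.1) is solvable, its *optimal partition* is

$$\begin{aligned}\mathcal B&=\{i:x_i>0\text{ in some solution}\},\\ \mathcal N&=\{i:y_i>0\text{ in some solution}\},\\ \mathcal J&=\{i:x_i=y_i=0\text{ in every solution}\}.\end{aligned}$$

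The solution set is convex, so we can fix a solution $(x^*,y^*)$ with $x^*_{\mathcal B}>0$ and $y^*_{\mathcal N}>0$. A strictly complementary solution exists exactly when $\mathcal J=\emptyset$. This is the case for linear programs and matrix games [9].

For Newton interior-point methods the effect of $\mathcal J$ is classical. Monteiro and Wright [13] showed that $\mathcal J\ne\emptyset$ prevents superlinear convergence of a broad class of such methods. El-Bakry, Tapia and Zhang [8] studied the indicators $x_i^{k+1}/x_i^k$ of Tapia [18]. Under conditions on feasibility, centrality and steplength, they obtained the limits $1$, $\frac12$ and $0$ on $\mathcal B$, $\mathcal J$ and $\mathcal N$, together with the exact rate of the method.

We ask the same two questions for first-order interior methods: what does the failure of strict complementarity cost, and do ratios of iterates detect it? These methods prescribe the ratio $x_i^{k+1}/x_i^k$ directly, as an exponential of the complementary variable. They include the entropic proximal point method [3, 20], mirror-prox [15] and optimistic multiplicative weights [7, 16].

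Averages of their iterates have gap $O(1/k)$ on bounded domains [15, 16]. Known rates for the last iterate require more.

- Tseng and Bertsekas [20] proved linear convergence of the entropic proximal minimization method for linear programs.
- Wei, Lee, Zhang and Luo [21] proved linear convergence of optimistic multiplicative weights for matrix games with a unique equilibrium.
- Azizian, Iutzeler, Malick and Mertikopoulos [2] obtained $O(1/k)$ at boundary solutions, and linear rates in sharp directions. They treat nonlinear operators, under a second-order sufficient condition that isolates the solution.
- Nakagawa, Takei, Hara and Watabe [14] connected degenerate indices with $1/k$ convergence of the Arimoto–Blahut algorithm.

Cai et al. [4] showed that optimistic multiplicative weights has no last-iterate rate that is uniform over games, so dependence of the constants on the instance is unavoidable. Euclidean proximal and extragradient methods behave differently: they converge linearly on solvable monotone affine problems regardless of $\mathcal J$ [19].

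Theorem 3.1 assumes nothing about (1.1) beyond monotonicity and solvability. It gives R-linear convergence when $\mathcal J=\emptyset$, and the Kullback–Leibler rate $O(\log k/k)$ otherwise. For sufficiently small steplengths, the first part removes the uniqueness assumption of [21]. Proposition 4.1 shows that the second part is sharp, so the $O(1/k)$ rate known under second-order sufficiency fails for general monotone problems. To our knowledge these results are new. Convergence without a rate is known in several settings [3, 7, 12], and we claim no priority for it.

Theorem 3.2 gives the limits of the Tapia indicators when $a^TMa=0$ implies $Ma=0$. Its iterated logarithms, and the logarithmic change of time behind them, have precedents for gradient dynamics in Soudry et al. [17] and Haiden, Katzarkov, Kontsevich and Pandit [10].

Section 2 defines the methods and proves convergence. Section 3 establishes the rates and the limits of the indicators. Section 4 contains the example, and Section 5 concludes.

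## 2 The Algorithm and Indicators

For $x>0$ and $g\in\mathbf R^n$, let $U_x(g)$ be the vector $(x_ie^{-g_i})_i$, with each block rescaled to have sum one.

**Algorithm 2.1 (Multiplicative Interior Method)**
*Choose $\eta>0$ and $x^0>0$ with $e_l^Tx^0=1$ for all $l$. Set $z^0=x^0$. For $k=1,2,\dots$, do*

1. *Compute $z^k=U_{x^{k-1}}(\eta F(w^k))$.*
2. *Set $x^k=U_{x^{k-1}}(\eta F(z^k))$.*

*The proximal variant uses $w^k=z^k$. The mirror-prox variant uses $w^k=x^{k-1}$. The optimistic variant uses $w^k=z^{k-1}$.*

In the proximal variant Step 1 is implicit and $x^k=z^k$. The step is well defined because $\eta F$ plus the subdifferential of the constrained negative entropy is maximal monotone, strictly monotone and coercive. Two assumptions are in force throughout.

(A1) Problem (1.1) has a solution.

(A2) In the two explicit variants, $\eta\le\eta_0$, where $\eta_0>0$ is given by Lemma 2.2. In the proximal variant $\eta$ is arbitrary.

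One-step ratios tend to one on both $\mathcal B$ and $\mathcal J$. We therefore take the ratio over a doubling of the iteration count.

**The Tapia indicators:**
$$T_i^k=x_i^{2k}/x_i^k.$$

**The Kullback–Leibler distance:**
$$D(u,x)=\sum_i\big(u_i\log(u_i/x_i)-u_i+x_i\big).$$

Logarithms of vectors are taken componentwise. On $\mathbf R^n$, $|\cdot|$ is the $\ell_1$ norm, and $a^-$ is the negative part of $a$. We write $f\lesssim g$ for $f\le Cg$, and $f\asymp g$ when both $f\lesssim g$ and $g\lesssim f$. Unless stated otherwise, constants may depend on the problem and the run, but not on the iteration number.

Let $\mathcal W$ be the $n$-dimensional linear space parallel to $\mathcal A$. For $(a,b)\in\mathcal W$ we have $a^Tb=a^TMa$. Consequently

$$a^Tb=0\quad\Longrightarrow\quad(M+M^T)a=0\ \text{ and }\ a^Ty+b^Tx\text{ is constant on }\mathcal A.\tag{2.1}$$

If $(x^\circ,y^\circ)$ is a solution and $(z,y)\in\mathcal A$, then

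$$(z-x^\circ)^Ty=Q(z)+z^Ty^\circ,\qquad Q(z)=(z-x^\circ)^TM(z-x^\circ).\tag{2.2}$$

The difference of two solutions satisfies $a^Tb=0$, so $Q$ does not depend on the solution chosen.

**Lemma 2.1** *For $(a,b)\in\mathcal W$,*
$$|a_{\mathcal J}|+|b_{\mathcal J}|\lesssim|a_{\mathcal N}|+|b_{\mathcal B}|+|a_{\mathcal J}^-|+|b_{\mathcal J}^-|+(a^TMa)^{1/2}.$$

**Proof:** If the right side vanishes, then $(x^*,y^*)+\epsilon(a,b)$ is a solution for small $\epsilon>0$. Hence $a_{\mathcal J}=b_{\mathcal J}=0$. Both sides are continuous and positively homogeneous functions of $(a_{\mathcal J},b_{\mathcal J},a_{\mathcal N},b_{\mathcal B},(M+M^T)a)$. These vectors form a subspace, and the right side is positive on its unit sphere. ∎

Define $y^k$ and $\hat y^k$ by
$$\log x^k=\log x^{k-1}-\eta y^k,\qquad\log z^k=\log x^{k-1}-\eta\hat y^k.$$
Then $(z^k,y^k)\in\mathcal A$. Put $\beta_0=0$ and
$$\alpha_k=\eta^2\sum_ix_i^{k-1}(\hat y_i^k)^2,\qquad\beta_k=\eta^2\sum_ix_i^{k-1}(y_i^k-\hat y_i^k)^2.$$
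The next lemma is the usual descent inequality [15, 21], written in weighted norms.

**Lemma 2.2** *There is $\eta_0>0$, depending only on the problem and $x^0$, such that under (A2) the sequences $x^k,z^k,y^k,\hat y^k$ are bounded. Moreover, there is $c>0$ such that for every solution $(x^\circ,y^\circ)$ the quantity $V_k(x^\circ)=D(x^\circ,x^k)+\beta_k$ satisfies*

$$V_{k-1}(x^\circ)-V_k(x^\circ)\ge\eta Q(z^k)+\eta(z^k)^Ty^\circ+c(\alpha_k+\beta_k).\tag{2.3}$$

**Proof:** Direct computation gives

$$D(x^\circ,x^{k-1})-D(x^\circ,x^k)=\eta(z^k-x^\circ)^Ty^k+D(z^k,x^{k-1})-D(z^k,x^k)\tag{2.4}$$

and, for positive vectors,

$$D(u,x)=\sum_i\log^2(u_i/x_i)\int_0^1t\,u_i^tx_i^{1-t}\,dt.\tag{2.5}$$

The map $g\mapsto\log x^{k-1}-\log U_{x^{k-1}}(g)$ vanishes at zero and is 2-Lipschitz in the maximum norm.

In the proximal variant $\beta_k=0$, and $D(x^\circ,x^k)$ is nonincreasing by (2.2) and (2.4). Hence $x^k$ and $y^k$ are bounded, and (2.3) follows from (2.5).

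For the explicit variants, choose $\Lambda$ so that $D(x^*,x)\le D(x^*,x^0)$ implies $x\in[0,\Lambda]^n$. Require $2\eta_0\|F\|_\infty\le\log2$ on $[0,2\Lambda]^n$. Suppose inductively that $x^0,\dots,x^{k-1}\in[0,\Lambda]^n$. Then for $j\le k$ the coordinates of $z^j$ and $x^j$ are within a factor two of those of $x^{j-1}$. It follows that
$$|z^k-w^k|^2\le C(\alpha_k+\beta_{k-1}),\qquad\beta_k\le C\eta^2|z^k-w^k|^2,$$
where $C$ depends only on $\Lambda,n,M$. Decrease $\eta_0$ so that $24\beta_k\le\alpha_k+\beta_{k-1}$.

By (2.5), $D(z^k,x^{k-1})\ge\alpha_k/4$ and $D(z^k,x^k)\le\beta_k$. Thus (2.4) gives (2.3) with $c=1/8$. In particular $D(x^*,x^k)\le D(x^*,x^0)$, which completes the induction. ∎

Replacing $(M,q)$ by $(\eta M,\eta q)$ only rescales $y$. In the proofs we therefore take $\eta=1$ until Section 4. Set $d_k=Q(z^k)+\alpha_k+\beta_k$. Lemma 2.2, applied to $(x^*,y^*)$, shows that $x_{\mathcal B}^k$ is bounded away from zero, that $z_i^k\asymp x_i^k\asymp x_i^{k-1}$, and that

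$$\sum_k\big(d_k+|z^k_{\mathcal N}|\big)<\infty,\qquad\sum_iz_i^k(y_i^k)^2+|z^k-x^k|^2+|x^k-x^{k-1}|^2\lesssim d_k.\tag{2.6}$$

**Proposition 2.1** *The sequence $(x^k,y^k)$ converges to a solution $(\bar x,\bar y)$, and the support of $\bar x$ is $\mathcal B$.*

**Proof:** Let $\Omega$ be its compact set of cluster points. By (2.6), every $(x,y)\in\Omega$ lies in $\mathcal A$ and satisfies $x_iy_i=0$ for all $i$. Each block contains a positive coordinate of $x$. Hence $x$ determines $y$ on $\Omega$, and by compactness it does so continuously.

Choose $(\bar x,\bar y)\in\Omega$ with the largest number of nonzero coordinates. For small $\epsilon$, every $(x,y)\in\Omega$ with $|x-\bar x|\le\epsilon$ has the same support as $(\bar x,\bar y)$, and $|y_i|\ge|\bar y_i|/2$. By (2.6), $z_i^j\lesssim d_j$ whenever $j$ is large, $|x^j-\bar x|\le\epsilon$ and $\bar y_i\ne0$.

Suppose $x^k\not\to\bar x$, and decrease $\epsilon$ so that the sequence leaves this ball infinitely often. The steps tend to zero. So there are index intervals $[k,l]$, with $k\to\infty$, on which the iterates stay in the ball, while
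$$x^k\to\bar x,\qquad(x^l,y^l)\to(x',y')\in\Omega,\qquad|x'-\bar x|=\epsilon.$$
The vectors $a=x'-\bar x$ and $b=y'-\bar y$ have disjoint supports. By (2.1), $a^Ty^j+b^Tz^j=a^T\bar y+b^T\bar x=0$. Therefore
$$\big|a^T(\log x^l-\log x^k)\big|=\Big|\sum_{k<j\le l}b^Tz^j\Big|\lesssim\sum_{j>k}d_j\to0.$$
In the limit, $\sum_{\bar x_i>0}(x_i'-\bar x_i)\log(x_i'/\bar x_i)=0$. This forces $x'=\bar x$, a contradiction.

Thus $(x^k,y^k)\to(\bar x,\bar y)$. A negative $\bar y_i$ would make $x_i^k$ unbounded, so the limit is a solution. Finally, $\bar x_{\mathcal B}>0$ because $x^k_{\mathcal B}$ is bounded away from zero. ∎

## 3 Convergence with and without Strict Complementarity

**Theorem 3.1** *Let $\{x^k\}$ be generated by any variant of Algorithm 2.1, and assume (A1)–(A2).*

1. *If $\mathcal J=\emptyset$, then $\bar x+\bar y>0$ and $x^k\to\bar x$ R-linearly.*
2. *If $\mathcal J\ne\emptyset$, there is $C$ such that for $k\ge2$,*
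$$D(\bar x,x^k)\le C\,\frac{\log k}{k},\qquad|x^k-\bar x|\le C\sqrt{\frac{\log k}{k}}.$$
*Moreover, $x_i^k\ge k^{-C}$ for $i\in\mathcal J$, and $\sum_{j=1}^k|x^j_{\mathcal J}|\asymp\log k$. In particular, neither $D(\bar x,x^k)$ nor $|x^k-\bar x|$ is $o(1/k)$.*

The difficulty is that the error can lie in directions along which (2.3) gives almost no decrease. We begin by introducing coordinates for these directions.

Put $H_k=V_k(\bar x)$. Then $H_k$ decreases to zero, and

$$d_k\lesssim H_{k-1}-H_k,\qquad H_k\asymp|x^k_{\mathcal B}-\bar x_{\mathcal B}|^2+|z^k_{\mathcal B^c}|+\beta_k.\tag{3.1}$$

Since $|z^k-x^k|^2\lesssim\beta_k$, we also have $|z^k-\bar x|^2\lesssim H_k$.

Let $\mathcal P\subseteq\mathcal N$ be the support of $\bar y$, and let $\mathcal E=\mathcal J\cup(\mathcal N\setminus\mathcal P)$. There is $\lambda\in(0,1)$ with $|z^k_{\mathcal P}|\lesssim\lambda^k$. Define
$$Z=\{(a,b)\in\mathcal W:\ a_{\mathcal B^c}=0,\ b_{\mathcal B}=0\}.$$
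Every block meets $\mathcal B$, so $a$ determines $b$ on $Z$. Thus
$$\langle(a,b),(a',b')\rangle=\sum_{i\in\mathcal B}a_ia_i'/\bar x_i$$
is an inner product on $Z$, with norm $\|\cdot\|$. Define $\xi_k\in Z$, and $c_i\in Z$ for $i\notin\mathcal B$, by
$$\langle\xi_k,(a,b)\rangle=\sum_{i\in\mathcal B}a_i\log\frac{x_i^k}{\bar x_i},\qquad\langle c_i,(a,b)\rangle=b_i.$$
For $(a,b)\in Z$, (2.1) gives $-a^Ty^k=b^Tz^k$. Hence

$$\xi_k-\xi_{k-1}=\sum_{i\notin\mathcal B}z_i^kc_i,\qquad\xi_k\to0.\tag{3.2}$$

The vector $(z^k-\bar x,y^k-\bar y)\in\mathcal W$ lies within $O(|z^k_{\mathcal B^c}|+|y^k_{\mathcal B}|)=O(H_k+\sqrt{d_k})$ of $Z$. On $\mathcal B$ we have $\log(x_i^k/\bar x_i)=(z_i^k-\bar x_i)/\bar x_i+O(H_k+\sqrt{d_k})$. So this vector equals $\xi_k+O(H_k+\sqrt{d_k})$. In particular,

$$y_i^k=\langle c_i,\xi_k\rangle+O(H_k+\sqrt{d_k})\qquad(i\in\mathcal E),\tag{3.3}$$

and for large $k$,

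$$\|\xi_k\|^2\lesssim H_k\lesssim\|\xi_k\|^2+|z^k_{\mathcal B^c}|+d_k.\tag{3.4}$$

Let $\Pi_1$ be the orthogonal projection of $Z$ onto $\operatorname{span}\{c_i:i\in\mathcal J\}$, and let $\Pi_0=I-\Pi_1$. Lemma 2.1 gives

$$\|\Pi_1\zeta\|\lesssim\sum_{i\in\mathcal J}\langle c_i,\zeta\rangle^-\qquad(\zeta\in Z).\tag{3.5}$$

We also use the accumulated quantities
$$(X_k,Y_k)=\sum_{j=1}^k(z^j-\bar x,\ y^j-\bar y),\qquad L_k=1+|X_{k,\mathcal J}|,$$
$$\tau_k=\sum_{j>k}|z^j_{\mathcal N}|,\qquad R_k=1+\sum_{j=1}^k\big(H_j+\sqrt{d_j}\big).$$
By (3.2), $\|\Pi_0\xi_k\|\lesssim\tau_k$. For $i\notin\mathcal P$ we have $Y_{k,i}=\log(x_i^0/x_i^k)$. Thus $Y_{k,\mathcal B}$, $Y_{k,\mathcal E}^-$ and $X_{k,\mathcal N}$ are bounded, and $(X_k,Y_k)$ lies within $O(L_k)$ of $Z$. Now (3.5), Lemma 2.1 and the triangle inequality give, in turn,

$$|Y_{k,\mathcal J}|\lesssim L_k\lesssim1+(X_k^TMX_k)^{1/2}\lesssim1+\sum_{j=1}^k\sqrt{d_j}.\tag{3.6}$$

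The first lemma controls motion parallel to the solution set.

**Lemma 3.1** *We have $\sum_{k=1}^K\tau_k\lesssim R_K$. Consequently $\tau_K\lesssim R_K/K$.*

**Proof:** For $i\in\mathcal N$ put $t_i=\sum_{k=1}^K\sum_{j>k}z_i^j$. We must bound $t=\sum_it_i$. For $i\in\mathcal P$ we have $t_i=O(1)$. Set $\Xi=\sum_{k=1}^K\xi_k$. By (3.2),
$$\zeta:=\Pi_0\Xi=-\sum_{i\in\mathcal N}t_i\,\Pi_0c_i.$$

The element $(x^*-\bar x,y^*-\bar y)\in Z$ is orthogonal to $c_i$ for $i\in\mathcal J$. Its inner product with $c_i$ is positive for $i\in\mathcal N\setminus\mathcal P$. Pairing it with $\zeta$ gives $t\lesssim1+\|\zeta\|$.

Summing (3.3) gives $\langle c_i,\Xi\rangle\ge-CR_K$ for $i\in\mathcal E$. By (3.5), $\|\Pi_1\Xi\|\lesssim R_K$, so $\langle c_i,\zeta\rangle\ge-C'R_K$ for $i\in\mathcal E$. Therefore
$$\|\zeta\|^2=-\sum_{i\in\mathcal N}t_i\langle c_i,\zeta\rangle\lesssim tR_K+\|\zeta\|\lesssim R_K(1+\|\zeta\|).$$
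Hence $\|\zeta\|\lesssim R_K$ and $t\lesssim R_K$. The last assertion holds because $\tau_k$ is nonincreasing. ∎

**Proof of Theorem 3.1, part 1:** Here $\Pi_0=I$, so $\|\xi_k\|\lesssim\tau_k$. For $i\in\mathcal E$ and $j>k$, (3.1) and (3.3) give $|y_i^j|\lesssim\sqrt{H_k}$. Thus
$$x_i^k=\sum_{j>k}(x_i^{j-1}-x_i^j)\lesssim\tau_k\sqrt{H_k}.$$
Inserting this in (3.4) and absorbing the factor $\sqrt{H_k}$, we obtain for large $k$

$$H_k\lesssim\tau_k^2+d_k+\lambda^k.\tag{3.7}$$

Let $W_K=\sum_{k=0}^K\sqrt{H_k}$. By (3.7) and Lemma 3.1, $W_K\lesssim R_K$. On the other hand, $H_k\to0$, and for every $\epsilon>0$,
$$\sqrt{d_k}\lesssim\sqrt{H_{k-1}-H_k}\le\epsilon\sqrt{H_{k-1}}+\epsilon^{-1}\big(\sqrt{H_{k-1}}-\sqrt{H_k}\big).$$
So for every $\epsilon>0$ there is $C_\epsilon$ with $R_K\le\epsilon W_K+C_\epsilon$. It follows that $W_K$ is bounded.

If $i\in\mathcal E$, then $\sum_k|y_i^k|<\infty$, which contradicts $x_i^k\to0$. Hence $\mathcal E=\emptyset$, that is, $\bar x+\bar y>0$. Now $\tau_k\lesssim\lambda^k$, and (3.7) yields $H_k\le C(H_{k-1}-H_k+\lambda^k)$. Thus $H_k$ tends to zero R-linearly. ∎

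Until the end of the proof of Theorem 3.1, assume $\mathcal J\ne\emptyset$.

The next lemma says that a point cannot travel far if it is pushed along each $c_i$ only when it is near the hyperplane $c_i^\perp$. It is related to the boundedness theorem for successive projections onto hyperplanes [1].

**Lemma 3.2** *For every finite family $\{c_i\}$ in a Euclidean space there is $C$ with the following property. Let $\delta>0$, and suppose that a finite sequence satisfies*
$$\|\zeta_j-\zeta_{j-1}\|\le\delta,\qquad\zeta_j-\zeta_{j-1}-f_j\in\operatorname{span}\{c_i:|\langle c_i,\zeta_j\rangle|\le\delta\},\qquad\sum_j\|f_j\|\le\delta.$$
*Then $\|\zeta_j-\zeta_0\|\le C\delta$ for all $j$.*

**Proof:** We use induction on the size of the family. For the empty family, $C=1$. Let $C'$ serve for all proper subfamilies, and let $\Pi$ project onto the span of the whole family.

Choose $r>0$, independent of $\delta$, with the following property. If $\|\Pi\zeta\|\ge r\delta$, there is an index $i$ such that $|\langle c_i,\zeta'\rangle|>\delta$ whenever $\|\zeta'-\zeta\|\le(C'+1)\delta$.

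Suppose $j_0$ is the first index with $\|\Pi\zeta_{j_0}\|\ge r\delta$, and take the corresponding $i$. If $\zeta_{j_0},\dots,\zeta_{j-1}$ lie within $C'\delta$ of $\zeta_{j_0}$, then $\zeta_j$ lies within $(C'+1)\delta$. So $c_i$ is not used in steps $j_0+1,\dots,j$, and the induction hypothesis puts $\zeta_j$ within $C'\delta$ as well. Thus the sequence stays within $C'\delta$ of $\zeta_{j_0}$ from then on.

Up to $j_0$, or throughout if there is no such index, $\Pi\zeta_j$ moves by at most $(2r+1)\delta$. The complementary component moves by at most $\delta$. ∎

**Lemma 3.3** *There is $A$ such that, for all large $K$,*
$$H_K\le4H_{2K}\quad\Longrightarrow\quad KH_{2K}\le A\big(L_{2K}+R_K^2/K\big).$$

**Proof:** Put $h=H_{2K}>0$ and $L=L_{2K}$. Then $h\le H_k\le4h$ for $K\le k\le2K$. We will choose a small $\epsilon$, a large $A_1$, and $A\ge A_1$, in this order. Implied constants do not depend on these choices. Finally $K$ is taken large, which makes $h$ small.

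Suppose that $h>A(L/K+R_K^2/K^2)$. Let $\ell=\lceil A_1L/\sqrt h\rceil$, so that $\ell/K\le2(A_1/A)\sqrt h$. We have
$$\sum_{K<k\le2K}\big(d_k/h+|z^k_{\mathcal B^c}|/L\big)\lesssim1.$$
The range of summation contains at least $K/(2\ell)$ disjoint windows of $\ell$ consecutive indices. By averaging, there are a window $I$ and an index $k_0\in I$ such that

$$\sum_{k\in I}d_k\lesssim(A_1/A)\,h^{3/2},\qquad|z^{k_0}_{\mathcal B^c}|\lesssim L/K\le h/A.\tag{3.8}$$

By Lemma 3.1, $\|\Pi_0\xi_{k_0}\|^2\lesssim\tau_K^2\lesssim h/A$. For large $A$, (3.4) therefore gives $\|\Pi_1\xi_{k_0}\|^2\gtrsim h$. So there is $i_0\in\mathcal J$ with

$$|\langle c_{i_0},\xi_{k_0}\rangle|\ge\kappa\sqrt h,\tag{3.9}$$

where $\kappa>0$ does not depend on $\epsilon,A_1,A$.

Put $\delta=\epsilon\sqrt h$. On $I$, the steps in (3.2) are $O(h)$, and the error in (3.3) is $O(h^{3/4})$. Both are below $\delta/2$ for small $h$.

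Let $f_k$ be the part of the sum in (3.2) over indices with $|\langle c_i,\xi_k\rangle|>\delta$. For these indices $|y_i^k|\ge\delta/2$. This follows from (3.3) when $i\in\mathcal E$, and from $y_i^k\to\bar y_i>0$ when $i\in\mathcal P$. By (2.6) and (3.8),
$$\sum_{k\in I}\|f_k\|\lesssim\delta^{-2}\sum_{k\in I}d_k\lesssim\frac{A_1}{A\epsilon^3}\,\delta.$$
For large $A$, Lemma 3.2 applies, and $\xi_k$ varies by $O(\epsilon\sqrt h)$ on $I$.

For small $\epsilon$, (3.3) and (3.9) now show that $y_{i_0}^k$ has constant sign on $I$, with $|y_{i_0}^k|\ge\kappa\sqrt h/2$. Hence $Y_{k,i_0}$ changes by at least $\kappa A_1L/2$ across $I$. For large $A_1$, this contradicts the first inequality in (3.6). ∎

**Lemma 3.4** *We have $H_k\lesssim L_k/k$ and $\tau_k\lesssim k^{-1/2}$.*

**Proof:** Put $G_j=2^jH_{2^j}$ and $\Gamma_j=\sum_{i=0}^j(1+G_i)$. Since $H_k\to0$, we have $\Gamma_j=o(2^j)$.

Over $2^i<k\le2^{i+1}$, the sum of $H_k$ is at most $G_i$. The sum of $\sqrt{d_k}$ is $O(\sqrt{G_i})$ by the Cauchy–Schwarz inequality. With (3.6), this gives
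$$R_{2^j}\lesssim\Gamma_j,\qquad L_{2^{j+1}}\lesssim\sqrt{(j+1)\Gamma_j}.$$
If the hypothesis of Lemma 3.3 fails at $K=2^j$, then $G_{j+1}\le G_j/2$. In either case, for large $j$,

$$G_{j+1}\le\tfrac12G_j+CL_{2^{j+1}}+C\,2^{-j}\Gamma_j^2.\tag{3.10}$$

Thus for every $\epsilon>0$ we eventually have $G_{j+1}\le\frac12G_j+\epsilon\Gamma_j+C_\epsilon j$. Consequently
$$\Gamma_{j+1}+2G_{j+1}\le(1+3\epsilon)(\Gamma_j+2G_j)+C'_\epsilon j.$$
It follows that $\Gamma_j=2^{o(j)}$. Hence $R_k=k^{o(1)}$, and Lemma 3.1 gives the bound on $\tau_k$.

The last term of (3.10) now tends to zero. Since $L_k\ge1$ is nondecreasing, (3.10) gives $G_j\lesssim L_{2^j}$. Monotonicity of $H_k$ completes the proof. ∎

It remains to bound $L_k$. We use a rescaling argument of the kind employed for fluid limits of queueing networks [6].

**Lemma 3.5** *We have $L_k=O(\log k)$.*

**Proof:** Define a linear projection $\pi:\mathcal W\to Z$ by
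$$\langle\pi(a,b),(a',b')\rangle=\sum_{i\in\mathcal B}a_ia_i'/\bar x_i\qquad\text{for }(a',b')\in Z.$$
Put $\zeta_k=\pi(X_k,Y_k)$ and $(\hat X_k,\hat Y_k)=(X_k,Y_k)-\zeta_k$. Then
$$\hat X_{k,\mathcal B^c}=X_{k,\mathcal B^c},\qquad\hat Y_{k,\mathcal B}=Y_{k,\mathcal B},\qquad\hat Y_{k,i}=Y_{k,i}-\langle c_i,\zeta_k\rangle\quad(i\in\mathcal J).$$
On $\ker\pi$, the expression $|a_{\mathcal B^c}|+|b_{\mathcal B}|$ is a norm. Therefore

$$|\hat X_k-\hat X_j|+|\hat Y_k-\hat Y_j|\lesssim1+|L_k-L_j|.\tag{3.11}$$

We claim that, for $K\ge2$,

$$\sum_{k=1}^K(z^k_{\mathcal J})^T\hat Y_{k,\mathcal J}\le CL_K\log K.\tag{3.12}$$

For $i\in\mathcal J$, distinguishing the cases $x_i^k\ge k^{-4}$ and $x_i^k<k^{-4}$ gives
$$z_i^kY_{k,i}\le C\big(z_i^k\log(k+1)+k^{-2}\big).$$
This bounds the contribution of $Y_k$. For the contribution of $\zeta_k$, change the order of summation:
$$\sum_{k=1}^K\sum_{i\in\mathcal J}z_i^k\langle c_i,\zeta_k\rangle=\sum_{j=1}^K\Big\langle\sum_{k=j}^K\sum_{i\in\mathcal J}z_i^kc_i,\ \zeta_j-\zeta_{j-1}\Big\rangle.$$
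By (3.2), the first vector in the last inner product is $\xi_K-\xi_{j-1}+O(\tau_{j-1})$. The second is $O(|z^j-\bar x|)$. Both are $O(\sqrt{L_K/j})$ by Lemma 3.4. This proves (3.12).

Suppose now that $L_K/\log K\to\infty$ along a subsequence. For $0\le k\le K$, place the point $(\hat X_k,\hat Y_k)/L_K$ at time $(L_k-1)/(L_K-1)$, and interpolate linearly. The mesh tends to zero. By (3.11), a further subsequence converges uniformly to a Lipschitz curve $(a(s),b(s))\in\mathcal W$, $0\le s\le1$. This curve starts at zero and has $a_{\mathcal N}=0$ and $b_{\mathcal B}=0$.

Let $\mathcal K=\{g\in\mathbf R_+^{\mathcal J}:\sum_ig_ic_i=0\}$. The vector $X_{k,\mathcal J}$ is nondecreasing, and $\sum_{i\in\mathcal J}X_{k,i}c_i$ is bounded by (3.2). Hence $\dot a_{\mathcal J}(s)\in\mathcal K$ for almost every $s$. For $g\in\mathcal K$ we have $g^T\hat Y_{k,\mathcal J}=g^TY_{k,\mathcal J}\ge-C|g|$. Hence

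$$g^Tb_{\mathcal J}(s)\ge0\qquad\text{for all }g\in\mathcal K\text{ and all }s.\tag{3.13}$$

Divide (3.12) by $L_K^2$ and pass to the limit. This is legitimate because the convergence is uniform and the integrators are monotone and bounded. We obtain $\int_0^1\dot a_{\mathcal J}^Tb_{\mathcal J}\,ds\le0$. By (3.13), the integrand vanishes almost everywhere.

Thus, for almost every $s_0\in(0,1)$, the nonnegative function $s\mapsto\dot a_{\mathcal J}(s_0)^Tb_{\mathcal J}(s)$ vanishes at $s_0$ and is differentiable there. Its derivative is therefore zero. So $\dot a^T\dot b=\dot a_{\mathcal J}^T\dot b_{\mathcal J}=0$ almost everywhere.

By (2.1), $(M+M^T)\dot a=0$, and hence $(M+M^T)a(1)=0$. Applying (2.1) also to $\zeta_K$, we get
$$X_K^TMX_K=\hat X_K^TM\hat X_K=o(L_K^2).$$
This contradicts the second inequality in (3.6). ∎

**Proof of Theorem 3.1, part 2:** Lemmas 3.4 and 3.5 give $H_k=O(\log k/k)$, which implies both upper bounds. For $i\in\mathcal J$ and large $k$, we have $x_i^k\le H_k$, and (3.6) gives
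$$\tfrac12\log k\le\log(x_i^0/x_i^k)=Y_{k,i}\lesssim L_k\lesssim\log k.$$
Thus $x_i^k\ge k^{-C}$ and $\sum_{j=1}^k|x^j_{\mathcal J}|\asymp L_k-1\asymp\log k$. ∎

**Corollary 3.1** *If $M$ is skew-symmetric and (A1)–(A2) hold, all three variants converge R-linearly to a strictly complementary solution. In particular, optimistic multiplicative weights with a sufficiently small constant steplength converges R-linearly in every matrix game.*

**Proof:** By (3.6), $L_k$ is bounded. This excludes the second case of Theorem 3.1. ∎

We turn to the indicators. If $\mathcal J=\emptyset$, Theorem 3.1 shows that $T_i^k$ tends to $1$ on $\mathcal B$ and to $0$ on $\mathcal N$. For the degenerate case we use one more assumption.

(A3) $a^TMa=0$ implies $Ma=0$.

This holds when $M$ is symmetric, and also when it is positive definite. Since $\mathcal B$ meets every block, (A3) gives

$$(a,b)\in\mathcal W,\quad a^Tb=0,\quad b_{\mathcal B}=0\quad\Longrightarrow\quad b=0.\tag{3.14}$$

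In particular, all solutions have the same $y$-component $\bar y$, and $b=0$ on $Z$.

The map $(a,b)\mapsto(a_{\mathcal B^c},b_{\mathcal B})$ from $\mathcal W$ to $\mathbf R^n$ has kernel $Z$. By (2.1), its range satisfies $(a'_{\mathcal B})^Tb_{\mathcal B}=0$ for every $(a',0)\in Z$. By a dimension count these conditions describe the range exactly. So for each $g\in\mathbf R^{\mathcal J}$ there is $(a,b)\in\mathcal W$ with $a_{\mathcal J}=g$, $a_{\mathcal N}=0$ and $b_{\mathcal B}=0$, and $b$ is unique. Define the generalized Schur complement $\tilde M$ by $\tilde Mg=b_{\mathcal J}$.

Since $g^T\tilde Mg=a^Tb$, the matrix $\tilde M$ is monotone, and it satisfies (A3) by (3.14). By (3.14) and Lemma 2.1, $g^T\tilde Mg>0$ for nonzero $g\ge0$. A complementarity problem with such a strictly copositive matrix is solvable for every constant vector [5]. In particular, we can solve

$$g\ge0,\qquad\tilde Mg-\mathbf 1\ge0,\qquad g^T(\tilde Mg-\mathbf 1)=0,\tag{3.15}$$

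and $\tilde Mg$ is the same for all solutions. Write $\log_r$ for the $r$-fold iterated logarithm.

**Theorem 3.2** *Assume (A1)–(A3). There are $p\le|\mathcal J|$ and vectors $\gamma^{(1)},\dots,\gamma^{(p)}$, vanishing on $\mathcal B$ and independent of the starting point and the variant, such that*

$$\log x^k=-k\eta\bar y-\sum_{r=1}^p\gamma^{(r)}\log_rk+\mathrm{const}+o(1).\tag{3.16}$$

*If $\mathcal J\ne\emptyset$, then $\gamma^{(1)}_{\mathcal J}=\tilde Mg$ for any solution $g$ of (3.15), and $\min_{i\in\mathcal J}\gamma_i^{(1)}=1$. Consequently*
$$\lim_{k\to\infty}T_i^k=\begin{cases}0&\text{if }i\in\mathcal N,\\ 2^{-\gamma_i^{(1)}}\in(0,\tfrac12]&\text{if }i\in\mathcal J,\\ 1&\text{if }i\in\mathcal B.\end{cases}$$

**Proof:** We prove (3.16) both for the iterates and, with $t$ in place of $k$, for *perturbed flows*. A perturbed flow is a positive locally Lipschitz function satisfying, almost everywhere,

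$$\tfrac{d}{dt}\log x(t)=-F(x(t))+O(e^{-\delta t}),\qquad\delta>0,\tag{3.17}$$

for a monotone problem without blocks that satisfies (A1) and (A3).

We first estimate such a flow. For any solution $x^\circ$,
$$\tfrac d{dt}D(x^\circ,x)=-Q(x)-x^T\bar y+O\big(e^{-\delta t}|x-x^\circ|\big).$$
Since $|x-x^*|\lesssim1+D(x^*,x)$, Gronwall's inequality bounds $D(x^*,x(t))$. Thus $x(t)$ is bounded and $x_{\mathcal B}(t)$ is bounded away from zero.

The solutions form the polyhedron $\{x\ge0:F(x)=\bar y,\ x^T\bar y=0\}$. By Hoffman's error bound [11] and (A3), the distance from $x(t)$ to it is $O(\sqrt{Q(x)}+x^T\bar y)$.

Take a compact set of solutions that contains a nearest solution to each $x(t)$. Let $h(t)$ be the minimum of $D(\cdot,x(t))$ over this set. Then $h$ is at most a constant times the distance just estimated. Hence $\dot h\le-ch^2+Ce^{-\delta t}$ almost everywhere, and $h=O(1/t)$. In particular $x_{\mathcal J}(t)=O(1/t)$.

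If $x^\circ$ attains $h(t)$, then $D(x^\circ,x(t'))=O(1/t)$ for all $t'\ge t$. Therefore $x(t)=\bar x+O(t^{-1/2})$ for a solution $\bar x$, and $x_{\mathcal N}(t)$ decays exponentially. Put $X(t)=\int_0^t(x-\bar x)$ and $Y=MX$. Then $\log x(t)=\mathrm{const}-t\bar y-Y(t)+O(e^{-\delta t})$.

For the iterates, put $x(t)=x^{\lceil t\rceil}$ and interpolate $(X_k,Y_k)$ linearly. By Theorem 3.1, $z_i^k/x_i^k=1+O(|z^k-w^k|)=1+O(k^{-1/3})$.

In both settings, $X_{\mathcal N}$ and $Y_{\mathcal B}$ converge with error $O(t^{-1/3})$. By (3.14), $Y$ is a linear function of $(Y_{\mathcal J},X_{\mathcal N},Y_{\mathcal B})$. It therefore suffices to prove the expansion on $\mathcal J$. We use induction on $|\mathcal J|$. The case $\mathcal J=\emptyset$ is immediate.

The difference $Y_{\mathcal J}-\tilde MX_{\mathcal J}$ is a linear function of $(X_{\mathcal N},Y_{\mathcal B})$. So in both settings there is a constant vector $\omega$ such that, componentwise,
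$$\log x_{\mathcal J}(t)=\omega-\tilde MX_{\mathcal J}(t)+O(t^{-1/3}),\qquad\dot X_{\mathcal J}=x_{\mathcal J}\,\big(1+O(t^{-1/3})\big).$$
Also $x_{\mathcal J}(t)=O(\log t/t)$. Put $t=e^s$, and define $u(s)$ by
$$\log u(s)=s\mathbf 1+\omega-\tilde MX_{\mathcal J}(e^s).$$
Then $u(s)=t\,x_{\mathcal J}(t)(1+O(t^{-1/3}))$, and
$$\tfrac d{ds}\log u=-(\tilde Mu-\mathbf 1)+O(e^{-s/4}).$$
Thus $u$ is a perturbed flow for (3.15).

Every solution $g$ of (3.15) is nonzero, so that problem has fewer than $|\mathcal J|$ degenerate indices. By induction, $\log u(s)$ has an expansion with leading term $-(\tilde Mg-\mathbf 1)s$ and at most $|\mathcal J|-1$ iterated logarithms of $s$. Their coefficients depend only on $\tilde M$. Substituting $s=\log t$ proves (3.16), with $\gamma^{(1)}_{\mathcal J}=\tilde Mg$.

Finally, $\tilde Mg\ge\mathbf 1$, with equality on the support of $g$. The limits of $T_i^k$ follow because $\log_r(2k)-\log_rk\to0$ for $r\ge2$. ∎

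**Remarks:**

- The bound $p\le|\mathcal J|$ is attained. Take $m=0$, $q=0$ and $M_{ij}=\min(i,j)$. The first unit vector solves (3.15), and the next Schur complement is the same matrix of order $n-1$. Hence $x_i^k$ is asymptotic to a positive multiple of $1/(k\log k\cdots\log_{i-1}k)$.
- Without (A3), Theorem 3.1 still identifies $\mathcal B$. For all large $k$, we have $i\in\mathcal B$ exactly when $x_i^k/x_i^0\ge k^{-1/2}$.

## 4 An Example

Consider the problem without blocks given by

$$M=\begin{pmatrix}0&-1&1\\1&1&1\\-1&1&1\end{pmatrix},\qquad q=\begin{pmatrix}0\\-1\\1\end{pmatrix}.\tag{4.1}$$

It is monotone, since $a^TMa=(a_2+a_3)^2$. Because $x^Ty=y_1+(x_2+x_3)^2$, its only solution is $\bar x=(1,0,0)$, $\bar y=0$. Thus $\mathcal J=\{2,3\}$. This problem shows that both upper bounds in Theorem 3.1 are sharp, and that Theorem 3.2 fails without (A3).

**Proposition 4.1** *There is $\epsilon_0>0$ with the following property. Apply any variant of Algorithm 2.1 to (4.1), with $\eta\le\epsilon_0$ and $8\sqrt{x_2^0x_3^0}\le D(\bar x,x^0)\le\epsilon_0$. Then*
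$$\limsup_{k\to\infty}\frac{k\,(x_1^k-1)^2}{\log k}>0,$$
*and at least one of $T_2^k$, $T_3^k$ has no limit.*

**Proof:** At $x^k$ put
$$v=\log x_1,\quad s=x_2+x_3,\quad r=x_2-x_3,\quad\rho=\sqrt{x_2x_3},\quad\theta=\tfrac12\log(x_2/x_3).$$
We omit the index $k$, and write $\Delta f=f_k-f_{k-1}$. Let
$$D=D(\bar x,x^k)=\tfrac12v^2+s+O(D^{3/2}).$$
Then $2\rho\le s\le D\le\epsilon_0$. Until (4.3), implied constants are absolute.

Iterates whose indices differ from $k$ by a bounded amount have coordinates comparable to those of $x^k$. Since $F_1=O(s)$ at these points, their first coordinates are $x_1^k+O(s)$. Hence $F=O(\sqrt D)$ at these points, and their other coordinates are $x_i^k(1+O(\sqrt D))$. The update formula and (2.4) now give

$$\begin{aligned}\Delta v&=\eta r+O(\eta s\sqrt D),&\Delta r&=-\eta vs+O(\eta sD),\\ \Delta\log\rho&=-\eta s+O(\eta s\sqrt D),&\Delta\theta&=-\eta v+O(\eta D),\\ \Delta\log D&=-\eta s^2/D+O\big(\eta s(\eta+\sqrt D)\big).\end{aligned}\tag{4.2}$$

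Put $\psi=vr/D$, so that $\psi=O(\sqrt D)$. Using $r^2=s^2-4\rho^2$ and $v^2=2(D-s)+O(D^{3/2})$, we find
$$\Delta\psi=\eta\,\frac{r^2-v^2s}{D}+O(\eta s\sqrt D)=\eta\Big(\frac{3s^2}D-2s-\frac{4\rho^2}D\Big)+O(\eta s\sqrt D).$$
Therefore $\Phi=\log(D/\rho)+\psi/3$ satisfies
$$\Delta\Phi\ge\eta s\Big(\frac13-\frac{2\rho}{3D}-C(\eta+\sqrt D)\Big).$$

Take $\epsilon_0$ small. If $\Phi_{k-1}\ge\Phi_0$, then $\Phi_k\ge\Phi_0-O(\epsilon_0)$. Since $D_0/\rho_0\ge8$, this gives $\rho/D\le1/4$ at step $k$, and hence $\Delta\Phi\ge\eta s/8$. By induction,

$$\log(D_k/\rho_k)\ge\eta\sigma_k/8,\qquad\sigma_k=\sum_{j=1}^ks_j.\tag{4.3}$$

By Theorem 3.1, $\sigma_k\asymp\log k$, $\theta_k=O(\log k)$ and $D_k=O(\log k/k)$. Hence $v\theta$ is bounded, and by (4.2), $\Delta(v\theta)-\eta(r\theta-v^2)$ is absolutely summable. Thus

$$\sum_{k=1}^Kv_k^2=\sum_{k=1}^Kr_k\theta_k+O(1).\tag{4.4}$$

We have $r=s\tanh\theta$ and $s=2\rho\cosh\theta$. Also $\theta\tanh\theta\ge|\theta|-1\ge\log\cosh\theta-1$. Therefore
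$$r\theta\ge s\log(s/\rho)-2s\ge s\log(D/\rho)-3D.$$
Summing and using (4.3) and (4.4), we get
$$\sum_{k=1}^Kv_k^2\ge\frac{\eta}{16}\sigma_K^2-3\sum_{k=1}^KD_k-O(1).$$
Since $\sum_{k\le K}D_k=\frac12\sum_{k\le K}v_k^2+O(\log K)$, it follows that $\sum_{k\le K}v_k^2\gtrsim\log^2K$ for large $K$. This excludes $v_k^2=o(\log k/k)$ and proves the first assertion.

Suppose that $T_2^k$ and $T_3^k$ both have limits. One-step ratios tend to one, so $\log x_i^k-\log x_i^{\lfloor k/2\rfloor}$ has a limit for $i=2,3$. These limits are finite because $\log x_i^k=O(\log k)$. Telescoping shows that $\theta_k/\log k$ converges.

If its limit is zero, the right side of (4.4) is $o(\log^2K)$, a contradiction. If its limit is nonzero, then $r/s$ tends to $1$ or to $-1$. By (4.2) and $\sigma_k\to\infty$, the sequence $v_k$ then diverges, again a contradiction. ∎

## 5 Conclusion

Under (A1)–(A2), the three multiplicative methods converge linearly on a monotone linear complementarity problem exactly when it has a strictly complementary solution. Otherwise the sharp worst-case last-iterate rate is $\log k/k$ in Kullback–Leibler distance and $\sqrt{\log k/k}$ in norm.

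Under the additional assumption (A3), the Tapia indicators over a doubling of the iteration count identify $\mathcal B$, $\mathcal N$ and $\mathcal J$. When $\mathcal J\ne\emptyset$, their largest limit on $\mathcal J$ is $\frac12$, the value found for one Newton step in [8]. Without (A3) they can fail to converge.

The proofs use compactness and do not give explicit constants. They also use the affine structure of $F$, and we have not treated nonlinear monotone problems.
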